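\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{The Weiss conjecture and weak norms of the resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $-A$ generate a bounded semigroup on a Banach space whose dual has finite cotype. We show that the Weiss condition implies $L^{2,\infty}$--admissibility for all Banach output spaces, with a constant independent of the time horizon, if and only if
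\[
 s\mapsto\norm{(is+A)^{-1}}\quad\text{belongs to}\quad L^{1,\infty}(\RR).
\]
For contraction semigroups on Hilbert spaces the same condition characterises the $L^2$ Weiss conjecture, again for Banach outputs and uniformly in the horizon. For exponentially stable semigroups on the Banach spaces above, one has to add a square function estimate. Finally, for exponentially stable semigroups on Hilbert spaces and $\gamma>1$, the Weiss condition forces $\norm{CT(t)}=O(t^{-\gamma/2})$ exactly when the resolvent norm lies in $L^{\gamma,\infty}(\RR)$.
\end{abstract}

\maketitle

\section{Introduction}

We study the observed linear system
\begin{equation}\label{eq:system}
 x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)\qquad(t>0).
\end{equation}
Throughout, $-A$ generates a bounded $C_0$--semigroup $T$ on a complex Banach space $X\ne\{0\}$. We put $M=\sup_t\norm{T(t)}$ and $R(\lambda)=(\lambda+A)^{-1}$. An \emph{observation operator} is a bounded operator $C$ from $D(A)$, with its graph norm, into a Banach space $Y$. It is \emph{scalar} if $Y=\CC$. We write $\norm{CT(t)}$ for the supremum of $\norm{CT(t)x}$ over all $x\in D(A)$ with $\norm x\le1$. When this is finite, we extend $CT(t)$ to $X$.

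Outputs will be measured in Lorentz spaces, see \cite{Grafakos}. If $f^*$ is the non-increasing rearrangement of $\norm{f(\cdot)}$, then
\[
 \norm f_{L^{p,q}}=\norm{t^{1/p}f^*(t)}_{L^q(\RR_+,\,\mathrm dt/t)},\qquad 0<p<\infty,\quad 1\le q\le\infty.
\]
These spaces increase with $q$. One has $L^{p,p}=L^p$, and $L^{p,\infty}$ is weak $L^p$.

\begin{definition}
An observation operator $C$ is \emph{$L^{p,q}$--admissible} if there is a constant $K$ with $\norm{CT(\cdot)x}_{L^{p,q}(\RR_+;Y)}\le K\norm x$ for all $x\in D(A)$.
\end{definition}

For analytic semigroups, Le Merdy \cite{LeMerdy} and Haak \cite{Haak} determined what a resolvent bound on $C$ says about admissibility, for arbitrary $Y$. In this note we ask which semigroups obey their theorems. The answers are expressed by the function
\[
 m(s)=\norm{(is+A)^{-1}},\qquad s\in\RR,
\]
where $m(s)=\infty$ if $is+A$ is not invertible. The semigroup is bounded analytic if and only if $m(s)\le c/|s|$, see \cite{ABHN}. The condition that we shall find, $m\in L^{1,\infty}(\RR)$, asks for this bound only after rearranging $m$. We put
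\[
 \rho=1/m,\qquad S_r=\{s\in\RR:\rho(s)<r\}.
\]
Thus $m\in L^{\gamma,\infty}(\RR)$ means that $|S_r|\le Nr^\gamma$ for some $N$ and all $r>0$.

The necessity of our conditions on $m$ requires that $X^*$ has \emph{finite cotype} $\nu$, see \cite{DJT}. We use this only in the form
\begin{equation}\label{eq:cotype}
 \max_\pm\Bigl\|\sum_{j=1}^n\pm\xi_j\Bigr\|\ge\kappa\,n^{1/\nu}\min_j\norm{\xi_j},\qquad \xi_1,\dots,\xi_n\in X^*,
\end{equation}
with a fixed $\kappa>0$. Hilbert spaces satisfy this with $\nu=2$. The assumption also holds if $X$ has non-trivial type, if $X$ is an $L^q$--space with $1<q\le\infty$, or if $X$ is a $C_0$--space. It fails for $X=\ell^1$.

Constants hidden in $\lesssim$ and $\sim$ may depend on the semigroup, on the exponents and on auxiliary functions fixed once and for all, but on nothing else.

\section{The Weiss condition and the distribution of the resolvent norm}

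\begin{definition}
Fix $1<p<\infty$, with conjugate exponent $p'$. For a time horizon $\tau\in(0,\infty]$ let
\[
 W_\tau(C)=\sup_{\Re\lambda>1/\tau}(\Re\lambda)^{1/p'}\norm{CR(\lambda)}.
\]
The \emph{Weiss condition} is the condition $W_\infty(C)<\infty$ for $p=2$. We say that $T$ has \emph{property $(W_{p,q})$} if there is a constant $K$ such that
\begin{equation}\label{eq:W}
 \norm{CT(\cdot)x}_{L^{p,q}(0,\tau;Y)}\le K\,W_\tau(C)\,\norm x,\qquad x\in D(A),\quad 0<\tau\le\infty,
\end{equation}
for all Banach spaces $Y$ and all observation operators $C$ with values in $Y$.
\end{definition}

The opposite inequality always holds. Cutting the Laplace integral for $CR(\lambda)x$ into pieces of length $1/\Re\lambda$ bounds $W_\tau(C)$ by a multiple of the norm of the output map on $(0,\tau)$. So $(W_{p,q})$ says that the resolvent computes this norm up to a constant, on every horizon.

Weiss \cite{Weiss} conjectured that his condition implies $L^2$--admissibility when $X$ and $Y$ are Hilbert spaces. This is true for contraction semigroups with scalar output \cite{JP} and false in general \cite{JPP,JZ}. The version for all Banach spaces $Y$ and $\tau=\infty$ is known as the Weiss property \cite{PS}. Two results on it are our starting point.

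\begin{theorem}[Le Merdy \cite{LeMerdy}, Haak \cite{Haak}]\label{thm:known}
Let $T$ be exponentially stable and analytic. For every observation operator, the Weiss condition, the bound $\norm{CT(t)}\le Kt^{-1/2}$ and $L^{2,\infty}$--admissibility are equivalent. They imply $L^2$--admissibility for all $C$ if and only if $A^{1/2}$ is $L^2$--admissible.
\end{theorem}

There are extensions to other exponents \cite{BDE,HK} and to Orlicz norms \cite{HJS}, all for analytic semigroups. Without analyticity, the pointwise bound is known on Hilbert spaces when $C$ commutes with $T$, see \cite{Zwart} and \cite[Proposition 3.5]{Wakaiki}. In the open problem that closes \cite{Haak}, Haak notes that analyticity serves only to pass from the Weiss condition to the pointwise bound, and that it is not the optimal hypothesis. Our first theorem identifies the optimal one, when the constants are to be independent of the horizon.

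\begin{theorem}\label{thm:weak}
Let $T$ be a bounded semigroup and $1<p<\infty$. Consider the following conditions.
\begin{enumerate}
\item $m\in L^{1,\infty}(\RR)$.
\item There is $K$ such that $\norm{CT(t)}\le KW_t(C)\,t^{-1/p}$ for all scalar observation operators $C$ and all $t>0$.
\item $T$ has property $(W_{p,\infty})$.
\item Estimate \eqref{eq:W} holds with $q=\infty$ for the single output space $Y=\ell^1$.
\end{enumerate}
Each of them implies the next. If $X^*$ has finite cotype, they are equivalent.
\end{theorem}

For contractions on Hilbert spaces the weak norm can be replaced by the strong one.

\begin{theorem}\label{thm:contraction}
Let $T$ be a contraction semigroup on a Hilbert space and $1<p<\infty$. Then $T$ has property $(W_{p,2})$ if and only if $m\in L^{1,\infty}(\RR)$. In particular, this condition characterises the $L^2$ Weiss conjecture for all Banach output spaces, uniformly in the horizon.
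\end{theorem}

In general a square function estimate is needed. Le Merdy's cannot serve, since admissibility of $A^{1/2}$ already forces analyticity \cite[Proposition 2.7]{BDE}. We replace $A$ by a holomorphic substitute for its real part. Let $T$ be exponentially stable and $m\in L^{1,\infty}(\RR)$. Put
\[
 \Omega=\{a-is:\ s\in\RR,\ a>\rho(s)/4\},\qquad \Gamma:\ z(s)=\tfrac12\rho(s)-is\quad(s\in\RR).
\]
Let $\mathcal E$ be the algebra of holomorphic functions on $\Omega$ that are $O(e^{-\varepsilon\Re z})$ for some $\varepsilon>0$. For $f\in\mathcal E$ define
\begin{equation}\label{eq:calculus}
 f(A)=\frac1{2\pi i}\int_\Gamma f(z)(z-A)^{-1}\ud z.
\end{equation}
Lemma~\ref{lem:calculus} shows that this is a functional calculus, and that there is a holomorphic function $h$ on $\Omega$ with $|h(z)|\sim\Re z$. Fix any such $h$ and let
\[
 \varphi_t(z)=t\,h(z)\,e^{-tz}.
\]
If $T$ is analytic, one may take $h(z)=z$, and then $\varphi_t(A)=tAT(t)$.

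\begin{theorem}\label{thm:lorentz}
Let $T$ be exponentially stable, $1<p<\infty$ and $1\le q<\infty$. If $m\in L^{1,\infty}(\RR)$, then $T$ has property $(W_{p,q})$ if and only if
\begin{equation}\label{eq:square}
 \int_0^\infty\norm{\varphi_t(A)x}^q\,\frac{\mathrm dt}t\lesssim\norm x^q,\qquad x\in X.
\end{equation}
Hence, if $X^*$ has finite cotype, $(W_{p,q})$ is equivalent to $m\in L^{1,\infty}(\RR)$ together with \eqref{eq:square}, and it does not depend on $p$.
\end{theorem}

The last two theorems concern the Weiss condition on the infinite horizon alone, and assume no uniformity. On Hilbert spaces, the distribution of $m$ gives the exact rate at which observed orbits can blow up.

\begin{theorem}\label{thm:rates}
Let $T$ be an exponentially stable semigroup on a Hilbert space and let $\gamma>1$. The following are equivalent.
\begin{enumerate}
\item $m\in L^{\gamma,\infty}(\RR)$.
\item Every scalar $C$ with the Weiss condition has $\sup_{t>0}t^{\gamma/2}\norm{CT(t)}<\infty$.
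\item Every $C$ with the Weiss condition, with values in any Banach space, is $L^{2/\gamma,\infty}$--admissible.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:banach}
Let $T$ be exponentially stable and let $X^*$ have finite cotype. The Weiss condition implies $L^q$--admissibility for all $1\le q<2$ and all Banach output spaces if and only if $m\in L^\gamma(\RR)$ for all $\gamma>1$. In particular, the latter is necessary for the Weiss condition to imply $L^2$-- or $L^{2,\infty}$--admissibility for all Banach output spaces.
\end{theorem}

Examples that delimit these statements follow the proofs. We begin with three elementary facts. The use of resolvent powers and Plancherel's theorem in (c) follows \cite{Zwart,Wakaiki}. Measures of sets like $S_r$ were used by El-Fallah and Ransford \cite{EFR} to bound powers of operators.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The function $\rho$ is $1$--Lipschitz, and
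\begin{equation}\label{eq:res}
 \norm{R(a+is)}\le\frac{3M}{|a|+\rho(s)}\qquad\text{if } a\ge-\rho(s)/2,\quad |a|+\rho(s)>0.
\end{equation}
\item For $s\in S_r$ there is $\xi\in D(A^*)$ with $\norm\xi=1$ and $\norm{(is+A^*)\xi}\le r$. It satisfies
\begin{equation}\label{eq:persist}
 \norm{e^{-ist}\xi T(t)-\xi}\le\tfrac12,\qquad 0\le t\le1/(2Mr).
\end{equation}
\item If $m\in L^{\gamma,\infty}(\RR)$ with $\gamma\ge1$, then $\norm{CT(t)}\lesssim W_t(C)\,t^{1-\gamma-1/p}$ for all $Y$, $C$ and $t>0$. If moreover $X$ is a Hilbert space and $p=2$, then $\norm{CT(t)}\lesssim W_t(C)\,t^{-\gamma/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Neumann series, the function $d(\lambda)=\norm{R(\lambda)}^{-1}$, extended by zero, is $1$--Lipschitz on $\CC$. For $a>0$ we also have $d(a+is)\ge a/M$, whence
\[
 a+\rho(s)\le d(a+is)+2a\le3M\,d(a+is).
\]
For $-\rho(s)/2\le a\le0$ we have $d(a+is)\ge\rho(s)/2\ge(|a|+\rho(s))/3$.

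(b) For small $\eta>0$ we have $d(\eta+is)<r-\eta$. So there is a unit vector $\xi=R(\eta+is)^*\zeta$ with $\norm\zeta<r-\eta$, and then $\norm{(is+A^*)\xi}\le r$. For $x\in D(A)$ the derivative of $e^{-ist}\xi(T(t)x)$ is bounded by $Mr\norm x$. This gives \eqref{eq:persist}.

(c) For $l>\gamma$ and $r>0$, \eqref{eq:res} yields
\begin{equation}\label{eq:layer}
 \int_\RR\norm{R(r+is)}^l\ud s\lesssim\int_\RR\frac{\mathrm ds}{(r+\rho(s))^l}=l\int_0^\infty\frac{|S_u|}{(r+u)^{l+1}}\ud u\lesssim r^{\gamma-l}.
\end{equation}
Assume $W_t(C)<\infty$, put $r=2/t$ and fix an integer $k>\gamma+1$. For $x\in D(A)$, Fourier inversion gives the absolutely convergent integral
\[
 CT(t)x=\frac{k!}{2\pi t^k}\int_\RR e^{(r+is)t}\,CR(r+is)\,R(r+is)^kx\ud s.
\]
Its norm is $\lesssim r^k\cdot W_t(C)r^{-1/p'}\cdot r^{\gamma-k}\norm x$, which is the first claim. On a Hilbert space, Plancherel's theorem gives $\int\norm{R(r+is)x}^2\ud s\le\pi M^2\norm x^2/r$. By Cauchy--Schwarz and \eqref{eq:layer} with $l=2k-2$, the factor $r^{\gamma-k}$ can then be replaced by $r^{(\gamma+1)/2-k}$. This is the second claim.
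\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The implication (a)$\Rightarrow$(b) is Lemma~\ref{lem:basic}(c) with $\gamma=1$. By the Hahn--Banach theorem, (b) extends to every output space. Since $W_t(C)\le W_\tau(C)$ for $t\le\tau$, this gives (c). The implication (c)$\Rightarrow$(d) is trivial.

Assume (d) and \eqref{eq:cotype}. Suppose that $|S_r|>4n^{p+1}r$ for some $r>0$ and some integer $n\ge1$. It suffices to bound $n$ independently of $r$. Choose successively $s_1,\dots,s_n\in S_r$ at mutual distance at least $2n^pr$, and let $\xi_j$ be the corresponding functionals from Lemma~\ref{lem:basic}(b). Put
\[
 Cx=(\xi_1(x),\dots,\xi_n(x),0,\dots)\in\ell^1,\qquad\tau=1/(2Mr).
\]
Let $\lambda=a+is$ with $a>1/\tau$. The identity $(\lambda-is_j)R(\lambda)=I-(is_j+A)R(\lambda)$ gives
\[
 \norm{\xi_jR(\lambda)}\le\frac{1+Mr/a}{|\lambda-is_j|}\le\frac2{|\lambda-is_j|}.
\]
For all indices $j$ except at most one,
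\[
 |\lambda-is_j|\ge\max(a,n^pr)\ge n\,a^{1/p'}r^{1/p}.
\]
For the remaining one, $|\lambda-is_j|\ge a\ge a^{1/p'}r^{1/p}$. Summing over $j$ we get $W_\tau(C)\le4r^{-1/p}\le8M\tau^{1/p}$.

By \eqref{eq:persist}, the functionals
\[
 \zeta_j(x)=\frac1\tau\int_0^\tau e^{-is_jt}\xi_j(T(t)x)\ud t
\]
have norm at least $1/2$. On the other hand $\int_0^\tau\norm f\le p'\tau^{1/p'}\norm f_{L^{p,\infty}(0,\tau)}$ for every $f$, so (d) gives
\[
 \sum_{j=1}^n|\zeta_j(x)|\le\frac1\tau\int_0^\tau\norm{CT(t)x}_{\ell^1}\ud t\le8p'MK\norm x.
\]
Thus $\norm{\sum\pm\zeta_j}\le8p'MK$ for all signs, and \eqref{eq:cotype} yields $n\le(16p'MK/\kappa)^\nu$.
\end{proof}

To pass from weak to strong norms we split the initial state according to the time at which its parts decay. For $0<\tau<\infty$ let $V_\tau=\{\tau/2,\tau/4,\dots\}$.

\begin{lemma}\label{lem:sum}
Let $m\in L^{1,\infty}(\RR)$, $1\le q<\infty$, $\tau<\infty$ and $x\in D(A)$. Suppose that there are vectors $x_\tau,x_v\in X$ and numbers $\alpha_v\ge0$ such that, for all $t>0$,
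\[
 T(t)x=T(t+\tau)x_\tau+\sum_{v\in V_\tau}T(t+v)x_v,\qquad
 \norm{T(t)x_v}\le\alpha_v\Bigl(\frac v{v+t}\Bigr)^{1/2}\quad(v\in V_\tau).
\]
Then $\norm{CT(\cdot)x}_{L^{p,q}(0,\tau;Y)}\lesssim W_\tau(C)\bigl(\norm{x_\tau}+\norm\alpha_{\ell^q}\bigr)$.
\end{lemma}

\begin{proof}
We may assume $W_\tau(C)=1$. Then $\norm{CT(u)}\lesssim u^{-1/p}$ for $u\le\tau$, by Lemma~\ref{lem:basic}(c). Let $t\le\tau$, and apply the bounded operator $CT(t/2)$ to the decomposition of $T(t/2)x$. Writing $CT(t+v)x_v=CT(v+t/2)T(t/2)x_v$, we obtain
\[
 \norm{CT(t)x}\lesssim F(t):=\tau^{-1/p}\norm{x_\tau}+\sum_{v\in V_\tau}\alpha_v\,v^{1/2}(v+t)^{-1/2-1/p}.
\]
Since $F$ is non-increasing, it also bounds the rearrangement of the output on $(0,\tau)$. Moreover
\[
 t^{1/p}F(t)\le(t/\tau)^{1/p}\norm{x_\tau}+\sum_{v\in V_\tau}\alpha_v\min\bigl\{(t/v)^{1/p},(v/t)^{1/2}\bigr\}.
\]
Split $(0,\tau)$ into dyadic intervals and apply Young's inequality on $\ZZ$.
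\end{proof}

By monotone convergence it is enough to verify \eqref{eq:W} for finite $\tau$. We do so in the next two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Necessity follows from Theorem~\ref{thm:weak}, because $L^{p,2}\subset L^{p,\infty}$. Conversely, let $m\in L^{1,\infty}(\RR)$ and put $D_v=(I-T(v)T(v)^*)^{1/2}$. Then
\[
 \int_0^\infty\norm{D_vT(t)^*x}^2\ud t=\int_0^\infty\bigl(\norm{T(t)^*x}^2-\norm{T(t+v)^*x}^2\bigr)\ud t\le v\norm x^2.
\]
So $D_v$ satisfies the Weiss condition for $T^*$ with constant at most $v^{1/2}$. The resolvent norm of $A^*$ is $m(-s)$. Lemma~\ref{lem:basic}(c), applied to $T^*$ with $p=2$ and $\gamma=1$, together with $\norm{D_v}\le1$, gives
\[
 \norm{T(t)D_v}=\norm{D_vT(t)^*}\lesssim\bigl(v/(v+t)\bigr)^{1/2}.
\]
Since $T(v)D_v^2T(v)^*=T(v)T(v)^*-T(2v)T(2v)^*$, telescoping yields
\[
 x=T(\tau)T(\tau)^*x+\sum_{v\in V_\tau}T(v)D_v^2T(v)^*x,\qquad\sum_{v\in V_\tau}\norm{D_vT(v)^*x}^2\le\norm x^2.
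\]
Now Lemma~\ref{lem:sum} applies with $x_\tau=T(\tau)^*x$, $x_v=D_v^2T(v)^*x$ and $\alpha_v\sim\norm{D_vT(v)^*x}$.
\end{proof}

We turn to the functional calculus. Let $T$ be exponentially stable and $|S_r|\le Nr$ for all $r$. Then $\inf\rho>0$. Also $\rho(s)\to\infty$ as $|s|\to\infty$, since $\rho$ is Lipschitz and every $S_r$ has finite measure. By \eqref{eq:res},
\begin{equation}\label{eq:left}
 \norm{(z-A)^{-1}}\le\frac{3M}{|a|+\rho(s)},\qquad z=a-is,\quad a\le\rho(s)/2.
\end{equation}
The part of $\Gamma$ in $\{\Re z<a\}$ is parametrised by $S_{2a}$, so its length is at most $3Na$. Hence, for measurable $f$ on $\Gamma$ and non-increasing $F\ge0$,
\begin{equation}\label{eq:contour}
 |f(z)|\le\Re z\cdot F(\Re z)\quad\Longrightarrow\quad\int_\Gamma\norm{f(z)(z-A)^{-1}}\,|\mathrm dz|\lesssim\int_0^\infty F(a)\ud a.
\end{equation}
As $\Re z$ is bounded below on $\Gamma$, the integral \eqref{eq:calculus} converges absolutely for $f\in\mathcal E$.

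\begin{lemma}\label{lem:calculus}
Under these assumptions the map $f\mapsto f(A)$ is multiplicative on $\mathcal E$. It sends $e^{-tz}$ to $T(t)$ for $t>0$, and $f(z)/(\lambda+z)$ to $f(A)R(\lambda)$ for $\Re\lambda>0$. Moreover, there is a holomorphic function $h$ on $\Omega$ with
\[
 e^{-\pi N}\Re z\le|h(z)|\le\Re z.
\]
\end{lemma}

\begin{proof}
For $f\in\mathcal E$, the integral of $|f|$ over the half-line $\{a-is:a>\rho(s)/4\}$ tends to zero as $|s|\to\infty$. So Cauchy's theorem and formula hold for the regions to the right of $\Gamma$ and of the curve $\rho(s)/3-is$, and both curves give the same integral \eqref{eq:calculus}. The usual computation with two contours and the resolvent identity proves multiplicativity. The formula for $f(A)R(\lambda)$ follows from
\[
 (\lambda+z)(z-A)^{-1}R(\lambda)=(z-A)^{-1}+R(\lambda),\qquad\int_\Gamma\frac{f(z)}{\lambda+z}\ud z=0.
\]
The Laplace transform of $t\mapsto(e^{-tz})(A)$ at $\lambda>0$ is
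\[
 \frac1{2\pi i}\int_\Gamma\frac{(z-A)^{-1}}{\lambda+z}\ud z.
\]
By \eqref{eq:left} we may close this contour to the left along horizontal half-lines. The pole at $-\lambda$ gives the value $R(\lambda)$, so $(e^{-tz})(A)=T(t)$.

To construct $h$, write $\mathrm d^2\zeta$ for area measure and consider the Green potential
\[
 u(z)=\frac1{2\pi}\int_\Omega\log\Bigl|\frac{z+\bar\zeta}{z-\zeta}\Bigr|\,\frac{\mathrm d^2\zeta}{(\Re\zeta)^2},\qquad a=\Re z>0.
\]
The section of $\Omega$ at $\Re\zeta=b$ has length $|S_{4b}|\le4Nb$. On it, the kernel lies between $0$ and $\log|(a+b)/(a-b)|$. Therefore
\[
 0\le u(z)\le\frac{2N}\pi\int_0^\infty\log\Bigl|\frac{a+b}{a-b}\Bigr|\,\frac{\mathrm db}b=\pi N.
\]
On $\Omega$ we have $\Delta u=-(\Re z)^{-2}=\Delta\log\Re z$. As $\Omega$ is simply connected, the harmonic function $\log\Re z-u$ equals $\log|h|$ for some holomorphic $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lorentz}]
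The last assertion follows from the first and Theorem~\ref{thm:weak}. So let $m\in L^{1,\infty}(\RR)$.

\emph{Necessity of \eqref{eq:square}.} By Lemma~\ref{lem:calculus}, \eqref{eq:contour} and $\Re\lambda+a\ge(\Re\lambda)^{1/p'}a^{1/p}$,
\[
 \norm{\varphi_u(A)R(\lambda)}\lesssim\int_0^\infty\frac{ue^{-ua}}{\Re\lambda+a}\ud a\lesssim u^{1/p}(\Re\lambda)^{-1/p'}.
\]
Thus $Cx=(u^{-1/p}\varphi_u(A)x)_{u>0}$ is an observation operator with values in $\ell^\infty((0,\infty);X)$, and $W_\infty(C)<\infty$. Let $x\in D(A)$ and $y=CT(\cdot)x$. For $t\le v/2$, the coordinate $u=v-t$ shows that
\[
 \norm{y(t)}\ge\tfrac12v^{-1/p}\norm{\varphi_v(A)x}.
\]
The same lower bound then holds for $y^*(v/3)$. So \eqref{eq:W} with $\tau=\infty$ gives \eqref{eq:square} on $D(A)$, and Fatou's lemma extends it to $X$.

\emph{Sufficiency of \eqref{eq:square}.} We build a holomorphic partition of unity by the $\bar\partial$--correction familiar from the corona theorem \cite{Garnett}. Write $a=\Re z$. Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $v>0$ put $\chi_v(z)=\chi(va)$ and
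\[
 w_v(z)=\frac1\pi\int_\Omega\frac{\bar\partial\chi_v(\zeta)}{\varphi_{2v}(\zeta)^2}\,\frac{\mathrm d^2\zeta}{z-\zeta},\qquad E_v=\chi_v-\varphi_{2v}^2w_v.
\]
The density $\bar\partial\chi_v/\varphi_{2v}^2$ is $O(v)$. It vanishes outside $Q=\{\zeta\in\Omega:1\le v\Re\zeta\le2\}$, a set of area at most $6N/v^2$. Since $\int_Q|z-\zeta|^{-1}\,\mathrm d^2\zeta\le2(\pi|Q|)^{1/2}$, we get $|w_v|\lesssim1$. Also $\bar\partial E_v=0$ in $\Omega$. Hence $E_v\in\mathcal E$ and
\begin{equation}\label{eq:E}
 |E_v(z)-\chi_v(z)|\lesssim(va)^2e^{-4va}.
\end{equation}
The difference $E_v-E_{2v}$ obeys the same bound, because $\chi_v-\chi_{2v}$ vanishes unless $1/2\le va\le2$. Fix $\tau<\infty$ and define functions in $\mathcal E$ by
\[
 f=e^{\tau z}E_\tau,\qquad g_v=e^{vz}(E_v-E_{2v})/\varphi_v.
\]
Then $|g_v(z)|\lesssim va\,e^{-2va}$, so \eqref{eq:contour} gives
\begin{equation}\label{eq:g}
 \norm{T(t)g_v(A)}\lesssim v/(v+t).
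\end{equation}
As $v\to0$, the functions $E_v$ tend to $1$ pointwise and boundedly. Telescoping, and dominated convergence in \eqref{eq:calculus}, show that
\begin{equation}\label{eq:decomposition}
 T(t)x=T(t+\tau)f(A)x+\sum_{v\in V_\tau}T(t+v)g_v(A)\varphi_v(A)x,\qquad t>0.
\end{equation}

We claim that $\norm{f(A)}\lesssim1$, uniformly in $\tau$. By \eqref{eq:E} and \eqref{eq:contour}, the contribution of $e^{\tau z}(E_\tau-\chi_\tau)$ to the integral \eqref{eq:calculus} is bounded. What remains is $J(0)/(2\pi i)$, where
\[
 J(\theta)=\int_\RR\eta(s)\,G(z(s)-\theta)\,z'(s)\ud s,\qquad0\le\theta\le1/\tau,
\]
with $\eta(s)=\chi(\tau\rho(s)/2)$ and $G(z)=e^{\tau z}(z-A)^{-1}$. The Lipschitz function $\eta$ vanishes outside $S_{4/\tau}$, a bounded set of measure at most $4N/\tau$. On this set \eqref{eq:left} gives $\norm{G(z(s)-1/\tau)}\lesssim\tau$, so $\norm{J(1/\tau)}\lesssim1$. Integration by parts yields
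\[
 J'(\theta)=\int_\RR\eta'(s)\,G(z(s)-\theta)\ud s.
\]
Here $|\eta'|\lesssim\tau$, and $\eta'=0$ almost everywhere outside $\{2<\tau\rho<4\}$. On the latter set $\norm{G(z(s)-\theta)}\lesssim\tau$, again by \eqref{eq:left}. So $\norm{J'(\theta)}\lesssim\tau$, and the claim follows.

Finally, $\varphi_v(A)=(v/u)T(v-u)\varphi_u(A)$ for $v/2\le u\le v$. Hence \eqref{eq:square} implies
\[
 \sum_{v\in V_\tau}\norm{\varphi_v(A)x}^q\lesssim\norm x^q.
\]
By \eqref{eq:g} and \eqref{eq:decomposition}, Lemma~\ref{lem:sum} applies with $x_\tau=f(A)x$ and $\alpha_v\sim\norm{\varphi_v(A)x}$. This proves $(W_{p,q})$.
\end{proof}

On the infinite horizon, the test functionals from the proof of Theorem~\ref{thm:weak} no longer suffice, because we do not control them for small $\Re\lambda$. We localise them at frequencies which stay away from the sets $S_u$ with $u\ll r$. The other frequencies are counted by induction on the scale.

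\begin{proof}[Proof of Theorems~\ref{thm:rates} and \ref{thm:banach}]
Here $p=2$ and $W=W_\infty$.

\emph{Step 1: reduction to a pointwise bound.} For $\beta>0$ consider the statement
\begin{equation}\tag{$D_\beta$}
 \norm{CT(t)}\lesssim W(C)\,t^{-\beta}\qquad\text{for all $Y$, $C$ and $t>0$.}
\end{equation}
It implies that every operator with the Weiss condition is $L^{1/\beta,\infty}$--admissible.

Assume the latter, and let $C$ be scalar with $W(C)<\infty$. The operator $\widetilde Cx=CT(\cdot)x$, with values in $C_b([0,\infty))$, has $W(\widetilde C)\le MW(C)$. The function $\norm{\widetilde CT(t)x}=\sup_{u\ge t}|CT(u)x|$ is continuous and non-increasing, so it equals its rearrangement. Therefore $\sup_tt^\beta\norm{CT(t)}<\infty$.

Assume in turn that this supremum is finite for all scalar $C$ with $W(C)<\infty$. These operators form a Banach space under $W$. The uniform boundedness principle gives $(D_\beta)$ for $Y=\CC$, and the Hahn--Banach theorem gives it for all $Y$. So the three statements are equivalent. This argument has not used exponential stability.

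Theorem~\ref{thm:rates} thus asserts that $(D_{\gamma/2})$ is equivalent to $m\in L^{\gamma,\infty}$. By exponential stability, $m$ is bounded, $(D_\beta)$ persists when $\beta$ increases, and $(D_\beta)$ gives $L^q$--admissibility for $1\le q<1/\beta$. So Theorem~\ref{thm:banach} asserts that $(D_\beta)$ holds for all $\beta>1/2$ if and only if $m\in L^{\gamma,\infty}$ for all $\gamma>1$.

In both theorems, Lemma~\ref{lem:basic}(c) shows that the condition on $m$ is sufficient. For necessity, fix $\gamma>1$ and assume $(D_\beta)$, where
\[
 \beta=\frac\gamma2\quad\text{in Theorem~\ref{thm:rates}},\qquad\beta=\frac12+\frac{\gamma-1}{3\nu}\quad\text{in Theorem~\ref{thm:banach}}.
\]
We have to show that $|S_r|\lesssim r^\gamma$.

\emph{Step 2: induction on the scale.} Let $\delta=(\gamma-1)/2$. Choose $k_0\ge2$ with $3\cdot2^\gamma\sum_{k\ge k_0}2^{-\delta k}\le1/2$, and put
\[
 G_r=\bigl\{\sigma\in S_r:\ \operatorname{dist}(\sigma,S_{2^{-k}r})\ge2^{\delta k}r\text{ for all integers }k\ge k_0\bigr\}.
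\]
We claim that if $|G_r|\le Nr^\gamma$ for all $r$, then $|S_r|\le2Nr^\gamma$ for all $r$.

For $r\le\inf\rho$ the set $S_r$ is empty. Suppose that the bound holds for all radii up to $r/2$. For $k\ge k_0$ let $u=2^{-k}r$ and $d=2^{\delta k}r$. Open intervals of radius $u$ centred in $S_u$ lie in $S_{2u}$. So a maximal $2u$--separated subset of $S_u$ has at most $|S_{2u}|/(2u)$ points. The $d$--neighbourhood of $S_u$ therefore has measure at most
\[
 \frac{2(d+2u)}{2u}\,|S_{2u}|\le\frac{3d}u\,|S_{2u}|\le3\cdot2^\gamma\,2^{-\delta k}\cdot2Nr^\gamma.
\]
Summing over $k\ge k_0$ gives $|S_r\setminus G_r|\le Nr^\gamma$, and the claim follows. It remains to prove that $|G_r|\lesssim r^\gamma$.

\emph{Step 3: localisation.} Let $\sigma\in G_r$. If $2^{-k-1}r\le\rho(s)<2^{-k}r$ with $k\ge k_0$, then $|s-\sigma|\ge2^{\delta k}r$. Hence $r/\rho(s)\lesssim(1+|s-\sigma|/r)^{1/\delta}$ for all $s$. By \eqref{eq:res},
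\begin{equation}\label{eq:tempered}
 \norm{R(\lambda)}\lesssim r^{-1}(1+|\mu|/r)^{1/\delta},\qquad\Re\lambda>0,\quad\mu=\lambda-i\sigma.
\end{equation}
Fix an integer $l\ge1+1/\delta$ and a non-negative $\psi\in C_c^\infty(0,1/(4M))$ with integral one. Put
\[
 \Psi_{\sigma,j}x=\int_0^\infty r\psi^{(j)}(rt)\,e^{-i\sigma t}T(t)x\ud t,\qquad0\le j\le l.
\]
These operators are uniformly bounded and commute with $R(\lambda)$. Integration by parts gives $(i\sigma+A)\Psi_{\sigma,j}=r\Psi_{\sigma,j+1}$ for $j<l$, and hence
\[
 R(\lambda)\Psi_{\sigma,0}=\sum_{j=0}^{l-1}\frac{(-r)^j}{\mu^{j+1}}\Psi_{\sigma,j}+\frac{(-r)^l}{\mu^l}R(\lambda)\Psi_{\sigma,l}.
\]
Use this identity and \eqref{eq:tempered} when $|\mu|\ge r$, and \eqref{eq:tempered} alone when $|\mu|\le r$. The result is
\begin{equation}\label{eq:local}
 \norm{\Psi_{\sigma,0}R(\lambda)x}\lesssim\frac1{r+|\lambda-i\sigma|}\sum_{j=0}^l\norm{\Psi_{\sigma,j}x},\qquad\Re\lambda>0.
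\end{equation}

Let $F\subset G_r$ have $n\ge1$ elements. For $\sigma\in F$ take $\xi_\sigma$ from Lemma~\ref{lem:basic}(b), and let $t_0=1/(4Mr)$. The functional $e^{-i\sigma t_0}\xi_\sigma\Psi_{\sigma,0}T(t_0)$ is an average of the functionals $e^{-i\sigma t}\xi_\sigma T(t)$ with $t\le2t_0$. By \eqref{eq:persist} its norm is at least $1/2$. So \eqref{eq:cotype} provides signs for which the scalar operator
\[
 C=\sum_{\sigma\in F}\pm\,\xi_\sigma\Psi_{\sigma,0}
\]
satisfies $\norm{CT(t_0)}\gtrsim n^{1/\nu}$. From $(D_\beta)$ we obtain
\begin{equation}\label{eq:count}
 n^{1/\nu}\lesssim W(C)\,r^\beta.
\end{equation}

\emph{Step 4: Hilbert spaces.} Take $F$ inside one progression $s_0+r\ZZ$. Up to the factor $2\pi$, the vectors $\Psi_{\sigma,j}x$, $\sigma\in F$, are distinct Fourier coefficients of the function $\psi^{(j)}(\theta)e^{-is_0\theta/r}T(\theta/r)x$ on $(0,2\pi)$. Bessel's inequality gives $\sum_\sigma\norm{\Psi_{\sigma,j}x}^2\lesssim\norm x^2$. By \eqref{eq:local} and Cauchy--Schwarz,
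\[
 \norm{CR(\lambda)}^2\lesssim\sum_{\sigma\in s_0+r\ZZ}\frac1{(r+|\lambda-i\sigma|)^2}\lesssim\frac1{r\Re\lambda}.
\]
Thus $W(C)\lesssim r^{-1/2}$, and \eqref{eq:count} with $\nu=2$ gives $n\lesssim r^{\gamma-1}$. So every such progression meets $G_r$ in $O(r^{\gamma-1})$ points. Integrating over $s_0\in[0,r)$, we find $|G_r|\lesssim r^\gamma$.

\emph{Step 5: Banach spaces.} If $|G_r|>4n^3r$, we can choose the points of $F$ at mutual distance at least $2n^2r$. With $a=\Re\lambda$, \eqref{eq:local} gives
\[
 \norm{CR(\lambda)}\lesssim\frac1{r+a}+\frac n{\max(a,n^2r)}\le\frac2{\sqrt{ra}}.
\]
Again $W(C)\lesssim r^{-1/2}$, and now \eqref{eq:count} gives $n^3\lesssim r^{\gamma-1}$. Hence $|G_r|\lesssim r+r^\gamma$. Since $G_r$ is empty for $r\le\inf\rho$, this is the required bound.
\end{proof}

\begin{example}[Far from analytic]
On $\ell^2$ let $Ae_k=(a_k+ib_k)e_k$, where $a_1=1$, $b_k=e^{a_k^2}$ and $a_{k+1}=2b_k$. If $k$ is the last index with $a_k<r$, then $S_r\subset(-2r,r)\cup(-b_k-r,-b_k+r)$. So $m\in L^{1,\infty}(\RR)$, and by Theorem~\ref{thm:contraction} the Weiss conjecture holds for all Banach output spaces. Yet $AT(t)$ is unbounded for every $t>0$.
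\end{example}

\begin{example}[Dissipation with dispersion]
For the linear Korteweg--de Vries--Burgers operator $A=1-\partial^2+\partial^3$ on $L^2(\RR)$ we have $m(s)\sim(1+|s|)^{-2/3}$. By Theorem~\ref{thm:rates}, the Weiss condition implies $\norm{CT(t)}=O(t^{-3/4})$ and $L^{4/3,\infty}$--admissibility for all Banach output spaces. Neither exponent can be improved in this generality.
\end{example}

\begin{example}[The cotype assumption]
On $\ell^1(\ZZ)$ let $Ae_k=(1+ik)e_k$, so that $m\sim1$. Testing at $\lambda=1+1/t-ik$ gives $\norm{Ce_k}\le2W_t(C)(1+1/t)^{1/p}$. Hence $\norm{CT(t)}\le2W_t(C)t^{-1/p}$. Thus (b) of Theorem~\ref{thm:weak} holds and (a) fails.
\end{example}

\begin{example}[A single horizon]\label{ex:single}
Let $p=2$, and on $\ell^2$ let $Ae_k=(2^k+i4^k)e_k$ for $k\ge1$. Testing at $\lambda=2^k-i4^k$ gives $\norm{Ce_k}\le2^{1+k/2}W_\infty(C)$, and summation gives $(D_{1/2})$. But $|S_r|\gtrsim r\log r$ for large $r$. So Theorem~\ref{thm:rates} fails at $\gamma=1$, and the uniformity in $\tau$ cannot be omitted from Theorem~\ref{thm:weak}.

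Even on the infinite horizon, however, no condition on the size of $m$ weaker than $m\in L^{1,\infty}(\RR)$ yields the weak type conclusion of Theorem~\ref{thm:known}. Take any $A$ with $m\notin L^{1,\infty}(\RR)$. Let $B$ be multiplication by $z$ on $L^2(\Sigma)$, where $\Sigma=\{a-is:a>\rho(s)\}$. This normal operator has resolvent norm between $m$ and $\sqrt2\,m$. For $\omega>0$ we have $\Sigma+\omega\subset\Sigma$, so $B+\omega$ is unitarily equivalent to a direct summand of $B$. If $(D_{1/2})$ held for $B$, it would hold for all $B+\omega$ with the same constant. Taking $\omega=1/t$ would give (b) of Theorem~\ref{thm:weak} for $B$, which is impossible. By Step 1 above, some Banach space valued operator satisfies the Weiss condition for $B$ and is not $L^{2,\infty}$--admissible.
\end{example}

\medskip

\noindent{\bf Open problem:}
Let $T$ be exponentially stable and let $X^*$ have finite cotype. Consider the assertion that, on the infinite horizon alone, the Weiss condition implies $L^{2,\infty}$--admissibility for all Banach output spaces. We have shown that it follows from $|S_r|=O(r)$, and that it implies $|S_r|=O(r^{1+\varepsilon})$ for every $\varepsilon>0$. We have not characterised it, and Example~\ref{ex:single} shows that the size of $m$ cannot do so. Does it force $|S_r|=O(r\log r)$ as $r\to\infty$, at least on Hilbert spaces?

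\end{document}
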